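# NEAR-OPTIMAL ACCELERATION UNDER UNOBSERVED SUB-GAUSSIAN FADING FOR CONVEX OVER-THE-AIR FEDERATED LEARNING WITH A COMMON MINIMIZER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In analog over-the-air (A-OTA) federated learning, the server receives a randomly weighted sum of $N$ local gradients and does not see the weights. For smooth convex losses, the best available guarantees after $T$ rounds contain a fading term of order $1/(NT)$, even when the clients share a minimizer and the receiver is noiseless. This term is unavoidable for general stochastic gradients. We show that it can be removed under i.i.d. sub-Gaussian fading, including Rayleigh fading, by changing only the server's update. Given bounds on the problem parameters, the new method has expected gap $O(\ln^5T/T^2)$ in the setting just described, uniformly in $N$ and the dimension $d$. With receiver noise of level $\sigma$ and $d\ge T$, the bound grows by $O(\sigma\sqrt{d/T})$. In high dimension, both terms are optimal up to the logarithm. The main theorem also covers nonsmooth losses and clients with different minimizers.

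***Index Terms***— Federated learning, over-the-air computing, channel fading, adaptive regularization, acceleration.

## 1. INTRODUCTION

Federated learning (FL) trains a shared model on data that remain with the clients [1]. Its main cost is the repeated upload of gradients. A-OTA computing reduces this cost by letting all clients transmit at once, so that the channel adds their signals [2]. In exchange, each gradient is multiplied by a random fading gain, and the receiver adds noise.

Wang, Chen, Yang and Quek [3] combined this scheme with AdaGrad [4]. Their main theorem bounds the optimality gap for convex losses, assuming that the iterates and the normalized gradients stay bounded. The bound is never below order $T^{-1/2}$. Nonconvex losses were treated in [5]. For smooth convex losses and bounded iterates, AdaGrad attains $O(1/T)$ when the noise vanishes at the optimum [6]. The momentum method of [7] has a $T^{-2}$ term, but also a fading error that does not decrease with $T$.

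The strongest guarantees we know follow from accelerated methods for state-dependent noise, due to Woodworth and Srebro [8] and Ilandarideva et al. [9]. For $L$-smooth convex losses and a fixed fading law, they give a gap of order

$$\frac{LR^2}{T^2}+\frac{LR^2}{NT}+\sqrt{\frac{LR^2\Gamma}{NT}}+\sigma R\sqrt{\frac dT}.\tag{1}$$

Here $R$ bounds the initial distance to a minimizer, and $\Gamma$ measures heterogeneity, with $\Gamma=0$ when the clients share a minimizer. The second term exceeds the first once $T>N$, and it cannot be improved for general oracles with the same variance [8, 9]. Known ways around it need noise proportional to the global gradient [10], least-squares structure [11], or gradients of single components [12–14]. None of these is available for general convex losses over the air. This leads to the question: *does unobserved fading rule out the accelerated rate?*

We show that it does not. For sub-Gaussian fading and $\Gamma=0$, we remove the second term of (1) at a logarithmic cost, provided $\sigma=0$ or $d\ge T$. For small $\Gamma>0$, we also improve the third term. The reason is that convexity makes the fading error almost orthogonal to the direction of the minimizer. The server can therefore measure the directions of this error and restrain movement along them at little cost. To our knowledge, this is the first such rate for general smooth convex losses.

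Several tools are borrowed. The inner loop follows accelerated stochastic approximation [15]. Nesting two accelerated loops, and paying for variance with Bregman divergences, come from variance reduction [12, 13]. The regularizer is built from the hyperbolic entropy [16] and analyzed with an exponential potential, as in comparator-adaptive online learning [17]. Choosing a step that suits many weightings of the losses is related to multiobjective acceleration [18].

## 2. SYSTEM MODEL

We use the network of [3], with one server and $N$ clients. Client $n$ holds a loss $f_n:\mathbb R^d\to\mathbb R$, and the task is to minimize

$$f(w)=\frac1N\sum_{n=1}^Nf_n(w).$$

Let $w^*$ be a minimizer, and put $\Delta(w)=f(w)-f(w^*)$. For nonsmooth losses, $\nabla f_n$ is a fixed measurable choice of subgradient, and $\nabla f=N^{-1}\sum_n\nabla f_n$.

In each round, the server broadcasts a model $w$ and receives

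$$\frac1N\sum_{n=1}^Nh_n\nabla f_n(w)+\xi',\qquad \xi'\sim\mathcal N(0,\sigma_{\rm n}^2I_d).$$

The gains $h_n$ have mean $\mu_{\rm c}>0$ and variance $\sigma_{\rm c}^2>0$. Neither the server nor the clients observe them.

Put $\rho=\sigma_{\rm c}^2/\mu_{\rm c}^2$, $\sigma=\sigma_{\rm n}/\mu_{\rm c}$ and $\varepsilon_n=h_n/\mu_{\rm c}-1$. After division by $\mu_{\rm c}$, the received vector is

$$g=\nabla f(w)+J(w)\varepsilon+\xi,\qquad J(w)=\frac1N\big[\nabla f_1(w),\dots,\nabla f_N(w)\big],\tag{2}$$

where $\xi\sim\mathcal N(0,\sigma^2I_d)$.

## 3. PROBED OVER-THE-AIR FEDERATED LEARNING

Training is divided into $S$ epochs, each with $2k$ probing rounds and $m$ update rounds. All models lie in the ball $\mathcal B=\{w:\|w-w_0\|\le R\}$. An epoch starts from a model $y$, an auxiliary point $z$ and a probe point $p$. Algorithm 1 lists the steps.

*1) Local Computation:* As in [3], every client transmits its gradient at the broadcast model. Clients keep no state.

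*2) Probing:* The server broadcasts $p$ for $2k$ rounds. It groups the received vectors into pairs $(g_j',g_j'')$ and stores

$$\zeta_j=(g_j'-g_j'')/\sqrt2,\qquad j=1,\dots,k.$$

The global gradient cancels, so these vectors contain only channel error.

*3) Server Update:* For an epoch of weight $a$, set

$$\pi_t=\frac{2t}{m(m+1)},\qquad \alpha_t=a\pi_t,\qquad \gamma_t=\frac2{t+1}.$$

After receiving $g_1,\dots,g_t$ in the update rounds, the server computes the minimizer $u_t$ over $\mathcal B$ of the strongly convex function

$$F_t(u)=\frac12\|u-z\|^2+\sum_{i=1}^t\alpha_i\langle g_i,u-p\rangle+\sum_{j=1}^k\psi_t(\langle\zeta_j,u-p\rangle),\tag{3}$$

where

$$\psi_t(v)=\max_{q\in\mathbb R}\Big\{qv-\frac{b_t}\lambda\cosh(\lambda q)\Big\}=\frac1\lambda\Big(v\operatorname{arsinh}\frac v{b_t}-\sqrt{v^2+b_t^2}\Big).$$

As in AdaGrad, the regularizer is learned from received vectors. Here it penalizes displacement along the measured error directions. The positive numbers $\lambda$ and $b_t$ are given in (10).

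**Algorithm 1** Probed A-OTA FL

**Input:** $w_0,R,k,m,S$, and weights $A_0\ge0$, $a_s>0$, with $A_s=A_{s-1}+a_s$.

Set $y_0=z_0=p_0=w_0$. For $s=1,\dots,S$:

1. Set $(y,z,p)=(y_{s-1},z_{s-1},p_{s-1})$, $A=A_{s-1}$, $a=a_s$, $B=A/2+a$ and $\tau=a/B$.
2. Probe at $p$. Compute $u_0$ from (3), and set $\hat y_0=y$.
3. For $t=1,\dots,m$:
   - Broadcast $x_t=(1-\gamma_t)\hat y_{t-1}+\gamma_t\big((1-\tau)y+\tau u_{t-1}\big)$ and receive $g_t$.
   - Compute $u_t$ from (3), and set $\hat y_t=x_t+\gamma_t\tau(u_t-u_{t-1})$.
4. Set $y_s=(Ay/2+B\hat y_m)/A_s$ and $z_s=u_m$.
5. Set $p_s=x_r$, where $r$ is an independent uniform integer in $(m/2,m]$.

**Output:** $y_S$.

## 4. ANALYSIS

Write $D_n(u,w)=f_n(u)-f_n(w)-\langle\nabla f_n(w),u-w\rangle$ and $D=N^{-1}\sum_nD_n$. We make three assumptions.

**Assumption 1.** *Each $f_n$ is convex. There are $L,M\ge0$, not both zero, such that $D_n(u,w)\le\frac L2\|u-w\|^2+M\|u-w\|$ for all $n,u,w$.*

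Smooth losses have $M=0$. Losses that are $G$-Lipschitz satisfy the assumption with $L=0$ and $M=2G$.

**Assumption 2.** *For some $R>0$ and finite $\Gamma\ge0$, we have $\|w_0-w^*\|\le R$ and $N^{-1}\sum_n\big(f_n(w^*)-\inf f_n\big)\le\Gamma$.*

This is the heterogeneity measure of [19]. It vanishes when one model minimizes every local loss, however different the local data are.

**Assumption 3.** *The gains are i.i.d. over clients and rounds. The receiver noise is independent over rounds and independent of the gains. For some $K$, $\mathbb Ee^{x\varepsilon_n}\le e^{K^2\rho x^2/2}$ for all real $x$.*

The tail condition is stronger than the finite variance assumed in [3]. It holds for the Rayleigh fading used in that paper's experiments.

Below, $C$ and $c$ denote positive constants that depend only on $\rho$ and $K$ and may change between occurrences.

**Lemma 1.** *Under Assumptions 1 and 2, for all $u,w$,*

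$$\|J(u)-J(w)\|_F^2\le\frac{4LD(u,w)+2M^2}N,\tag{4}$$

$$\|J(w)\|_F^2\le\frac{4L(\Delta(w)+\Gamma)+2M^2}N,\tag{5}$$

$$\Delta(u)\le2\Delta(w)+L\|u-w\|^2+2M\|u-w\|,\tag{6}$$

$$\|J(w)^\top(w-w^*)\|\le\Delta(w)+D(w^*,w)+2\Gamma.\tag{7}$$

Inequality (7) is the property that general stochastic gradients lack. When $M=\Gamma=0$, the fading error can have size $\sqrt{L\Delta/N}$. Its inner product with $w-w^*$, however, is linear in quantities that an accelerated method makes small.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $T,N,d\ge1$. Put*

$$\ell=1+\ln T,\qquad X=\frac{\ell^5LR^2}{T^2},\qquad \nu=\Gamma+\sigma R.$$

*With the parameters in Appendices A.2 and A.3, which use the constants in the assumptions and the channel statistics, Algorithm 1 takes at most $T$ rounds and satisfies*

$$\mathbb E\Delta(y_S)\le C\left[X+\frac{(M+\sigma\sqrt d)R}{\sqrt T}+(X\nu^2)^{1/3}+\nu\min\Big\{1,\sqrt{\frac{N\ell^3}T}\Big\}\right].\tag{8}$$

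*Proof.* See Appendix A.3. □

**Corollary 1.** *Suppose in addition that $\Gamma=0$, and that $\sigma=0$ or $d\ge T$. Then, for every $N$,*

$$\mathbb E\Delta(y_S)\le C\left[\frac{\ell^5LR^2}{T^2}+\frac{(M+\sigma\sqrt d)R}{\sqrt T}\right].\tag{9}$$

*Proof.* Use $(X\nu^2)^{1/3}\le X+\nu$ and $\nu\le\sigma R\sqrt{d/T}$ in (8). □

For $M=\sigma=\Gamma=0$, the number of rounds needed for accuracy $\epsilon$ thus falls from $O\big(\sqrt{LR^2/\epsilon}+LR^2/(N\epsilon)\big)$ to $\tilde O\big(\sqrt{LR^2/\epsilon}\big)$. For $M=\sigma=0$ and $\Gamma>0$, the bound (8) improves on (1), ignoring logarithms, whenever $T\gg N$ and $\Gamma\ll LR^2/N^2$. Without probing, Algorithm 1 recovers (1), as (19) shows. The server can therefore choose the better of the two guarantees in advance.

Both terms of (9) are needed for smooth losses. If $d$ is large enough in terms of $T$, every randomized method making $T$ exact gradient queries has expected gap $\Omega(LR^2/T^2)$ on some $L$-smooth convex function with a minimizer within distance $R$ [20, 21]. This bound applies here: give every client that function, and simulate (2) from its exact gradient. A standard testing argument gives the other term.

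**Proposition 1.** *Under Assumption 3, for every $L,R>0$ and every $T$-round server rule, some instance satisfying Assumptions 1 and 2 with $M=\Gamma=0$ has expected gap at least $c\min\{LR^2,\sigma R\sqrt{d/T}\}$.*

*Proof.* See Appendix A.4. □

Hence (9) is minimax optimal within a factor $C\ell^5$ when $M=\Gamma=0$, $d$ is large enough, and $\sigma\sqrt{d/T}\le LR$.

## 5. CONCLUSION

For smooth convex clients with a common minimizer, unobserved sub-Gaussian fading costs at most a logarithmic factor in the accelerated rate, for any number of clients, provided $\sigma=0$ or $d\ge T$. The clients' protocol is unchanged. The server needs bounds on the problem parameters, stores $O(N+\ln T)$ vectors, and solves one strongly convex problem per update. We have not optimized the logarithmic factor or tested the method numerically, and we do not claim that the last two terms of (8) are optimal.

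## A. APPENDIX

### A.1. Proof of Lemma 1

Suppose that $\phi\ge0$ and that, for all $v$,

$$\phi(u+v)\le\phi(u)+\langle g,v\rangle+\tfrac L2\|v\|^2+M\|v\|.$$

If $g\ne0$, take $v=-tg/\|g\|$ with $t>0$. This gives $\|g\|-M\le\phi(u)/t+Lt/2$. Hence, in all cases,

$$\|g\|\le\sqrt{2L\phi(u)}+M.$$

Apply this to $\phi=D_n(\cdot,w)$ and to $\phi=f_n-\inf f_n$. Squaring and summing over $n$ proves (4) and (5).

The choice $\phi=\Delta$ gives $\|\nabla f(w)\|\le\sqrt{2L\Delta(w)}+M$. Insert this in Assumption 1, averaged over $n$, and use $\sqrt{2L\Delta(w)}\,\|u-w\|\le\Delta(w)+\frac L2\|u-w\|^2$. This proves (6).

For (7), let $r_n=\langle\nabla f_n(w),w-w^*\rangle$ and $\Gamma_n=f_n(w^*)-\inf f_n$. Convexity gives $r_n\ge f_n(w)-f_n(w^*)\ge-\Gamma_n$, so $|r_n|\le r_n+2\Gamma_n$. Therefore

$$\|J(w)^\top(w-w^*)\|\le\frac1N\sum_n|r_n|\le\langle\nabla f(w),w-w^*\rangle+2\Gamma.$$

The last inner product equals $\Delta(w)+D(w^*,w)$. □

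### A.2. Analysis of One Epoch

Put

$$U=6(LR^2+MR),\qquad V=\sqrt\rho\,(U+2\Gamma)+2\sigma R,\qquad \bar\sigma=M+\sigma\sqrt d.$$

By (6) and Assumption 1, $\Delta(w)+D(w^*,w)\le U$ on $\mathc{}al B$. When probing is used, set

$$k=\lceil C_1(N+\ell)\rceil,\qquad \lambda=\frac{\sqrt{km\ell}}{3Ka},\qquad b_t=\frac V{T^2}e^{-\ell t/m},\qquad \theta=\sqrt{\frac{k\ell}m}.\tag{10}$$

The probe matrix $Z=[\zeta_1,\dots,\zeta_k]$ has the form $Z=J(p)E+\Xi$. Here $E\in\mathbb R^{N\times k}$ has columns $(\varepsilon_j'-\varepsilon_j'')/\sqrt2$, and $\Xi$ has independent $\mathcal N(0,\sigma^2)$ entries. These two matrices are independent of each other and of earlier epochs.

We use [22, Theorem 4.6.1]. Let a $k\times N$ matrix have independent, centered, isotropic rows of sub-Gaussian norm at most $K'$. With probability at least $1-2e^{-x^2}$, its least singular value is at least $\sqrt k-C_0K'^2(\sqrt N+x)$, where $C_0$ is absolute.

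Apply this to $E^\top/\sqrt\rho$ with $x^2=3\ell$. For a large enough $C_1=C_1(K)\ge1$, the event

$$\Omega=\{EE^\top\succeq(\rho k/4)I\}$$

has probability at least $1-T^{-3}$. Define $Q=E^\top(EE^\top)^{-1}$ on $\Omega$, and $Q=0$ otherwise. Then $\|Q\|_{\rm op}^2\le4/(\rho k)$.

Let $\varepsilon_t$ and $\xi_t$ be the channel vectors of update round $t$. For the analysis only, decompose

$$g_t=\nabla f(x_t)+Z\beta_t+e_t,$$

$$\beta_t=Q\varepsilon_t,\qquad e_t=\big(J(x_t)-1_\Omega J(p)-\Xi Q\big)\varepsilon_t+\xi_t.$$

Let $\mathbb E_t$ condition on all randomness before this round, including the unobserved gains. Then $\mathbb E_te_t=0$. Also $\rho\,\mathbb E\|\Xi Q\|_F^2=\rho d\sigma^2\,\mathbb E\|Q\|_F^2\le4d\sigma^2$, so

$$\mathbb E\|e_t\|^2\le3\rho\,\mathbb E\|J(x_t)-J(p)\|_F^2+3\rho T^{-3}\,\mathbb E\|J(p)\|_F^2+13d\sigma^2.\tag{11}$$

Finally, define $\delta_t=\|u_t-u_{t-1}\|$ and

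$$\omega=\sqrt\rho\,\big(\Delta(p)+D(w^*,p)+2\Gamma\big)+2\sigma R\le V,\qquad P=9K\theta a\Big(\mathbb E\omega+\frac V{T^2}\Big).\tag{12}$$

The next lemma shows that the component $Z\beta_t$ costs only $P$, however large its norm is. Lemmas 2 and 3 also hold without probing ($k=0$), with $P=0$ and $e_t=g_t-\nabla f(x_t)$, by the same proofs.

**Lemma 2.** *For $1\le r\le m$,*

$$\sum_{t=1}^r\mathbb E\Big[\alpha_t\langle\nabla f(x_t),u_t-w^*\rangle+\frac{\delta_t^2}2-\alpha_t\|e_t\|\delta_t\Big]\le\frac{\mathbb E\|z-w^*\|^2-\mathbb E\|u_r-w^*\|^2}2+P.$$

*Proof.* We have $F_t(u)=\max_{q\in\mathbb R^k}\mathcal L_t(u,q)$, where

$$\mathcal L_t(u,q)=\frac12\|u-z\|^2+\Big\langle\sum_{i\le t}\alpha_ig_i+Zq,\;u-p\Big\rangle-\chi_t(q),\qquad \chi_t(q)=\frac{b_t}\lambda\sum_j\cosh(\lambda q_j).$$

Let $q_t$ be the maximizer at $u_t$. Since $\nabla F_t(u_t)=\nabla_u\mathcal L_t(u_t,q_t)$, the optimality of $u_t$ gives

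$$\mathcal L_t(u,q_t)\ge F_t(u_t)+\tfrac12\|u-u_t\|^2\qquad(u\in\mathcal B).$$

Use this at time $t-1$, together with $F_t(u_t)\ge\mathcal L_t(u_t,q_{t-1}-\alpha_t\beta_t)$. The shift in $q$ cancels $Z\beta_t$ and leaves

$$F_t(u_t)\ge F_{t-1}(u_{t-1})+\frac{\delta_t^2}2+\alpha_t\langle\nabla f(x_t)+e_t,u_t-p\rangle+\chi_{t-1}(q_{t-1})-\chi_t(q_{t-1}-\alpha_t\beta_t).\tag{13}$$

Each row of $Q$ has squared norm at most $4/(\rho k)$, and $\alpha_t\le2a/m$. Assumption 3 and (10) therefore give

$$\mathbb E_te^{\pm\lambda\alpha_t\beta_{t,j}}\le\exp\big(2K^2\lambda^2\alpha_t^2/k\big)\le e^{\ell/m}.$$

Since $b_te^{\ell/m}=b_{t-1}$, it follows that

$$\mathbb E_t\chi_t(q_{t-1}-\alpha_t\beta_t)\le\chi_{t-1}(q_{t-1}).$$

These quantities are integrable, because $\chi_t(q_t)=\lambda^{-1}\sum_j(\langle\zeta_j,u_t-p\rangle^2+b_t^2)^{1/2}$ and all points lie in $\mathcal B$.

Next, $\mathbb E_te_t=0$ implies $\mathbb E\langle e_t,u_t-p\rangle\ge-\mathbb E[\|e_t\|\delta_t]$. Also $F_0(u_0)\ge-kb_0/\lambda$. Summing (13) yields

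$$\mathbb EF_r(u_r)\ge-\frac{kb_0}\lambda+\sum_{t\le r}\mathbb E\Big[\frac{\delta_t^2}2+\alpha_t\langle\nabla f(x_t),u_t-p\rangle-\alpha_t\|e_t\|\delta_t\Big].$$

In the other direction, strong convexity gives $F_r(u_r)\le F_r(w^*)-\frac12\|u_r-w^*\|^2$. Put $v_j=\langle\zeta_j,w^*-p\rangle$. Unbiasedness and $\psi_r\le\psi_m$ give

$$\mathbb EF_r(w^*)\le\frac12\mathbb E\|z-w^*\|^2+\sum_{t\le r}\alpha_t\mathbb E\langle\nabla f(x_t),w^*-p\rangle+\sum_j\mathbb E\psi_m(v_j).$$

It remains to bound the last sum. By (7), $\mathbb E[v_j^2\mid p]\le\omega^2$. If $\omega>0$, then

$$\lambda\psi_m(v)\le|v|\ln\Big(1+\frac{2|v|}{b_m}\Big)\le|v|\ln\Big(1+\frac{2\omega}{b_m}\Big)+\frac{v^2}\omega.$$

The last logarithm is at most $\ln(1+2eT^3)\le3\ell-1$. Thus $\mathbb E[\psi_m(v_j)\mid p]\le3\ell\omega/\lambda$, which also holds when $\omega=0$. The lemma follows from $k(3\ell\,\mathbb E\omega+b_0)/\lambda\le P$. □

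**Lemma 3.** *Suppose $La^2\le Bm^2/8$. Put $\Pi_r=\sum_{t\le r}\pi_t$ and*

$$\mathcal R=P+\frac{4a^2}m\Big(M^2+\sum_{t=1}^m\pi_t\mathbb E\|e_t\|^2\Big).$$

*Then, for $1\le r\le m$,*

$$\begin{aligned}&\Pi_r\,\mathbb E\Big[B\Delta(\hat y_r)-\frac A2\Delta(y)\Big]+\sum_{t\le r}\pi_t\,\mathbb E\Big[\frac A2D(y,x_t)+aD(w^*,x_t)\Big]\\&\qquad\le\frac{\mathbb E\|z-w^*\|^2-\mathbb E\|u_r-w^*\|^2}2+\mathcal R.\end{aligned}$$

*Proof.* We have $\hat y_t=(1-\gamma_t)\hat y_{t-1}+\gamma_t((1-\tau)y+\tau u_t)$. The function $\Delta(\cdot)-D(\cdot,x_t)$ is affine with gradient $\nabla f(x_t)$. Evaluating it at $\hat y_t$ and using Assumption 1 gives

$$\begin{aligned}\Delta(\hat y_t)\le{}&(1-\gamma_t)\Delta(\hat y_{t-1})+\gamma_t(1-\tau)\big[\Delta(y)-D(y,x_t)\big]-\gamma_t\tau D(w^*,x_t)\\&+\gamma_t\tau\langle\nabla f(x_t),u_t-w^*\rangle+\frac L2\gamma_t^2\tau^2\delta_t^2+M\gamma_t\tau\delta_t.\end{aligned}$$

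Multiply by $B\Pi_t$, and use

$$\Pi_t\gamma_t=\pi_t,\qquad \Pi_t(1-\gamma_t)=\Pi_{t-1},\qquad B\tau=a,\qquad B(1-\tau)=A/2.$$

Since $\pi_t\gamma_t\le4/m^2$, the last two terms become at most $\delta_t^2/4+M\alpha_t\delta_t$. Sum over $t\le r$, take expectations, and apply Lemma 2. Each remaining term satisfies

$$\alpha_t(M+\|e_t\|)\delta_t-\frac{\delta_t^2}4\le2\alpha_t^2(M^2+\|e_t\|^2)\le\frac{4a^2}m\pi_t(M^2+\|e_t\|^2).\qquad\square$$

### A.3. Proof of Theorem 1

We choose below a small constant $c_1\le1/16$ and a large constant $C_2\ge2$, both depending only on $\rho$ and $K$. In parameter choices, division by zero means $+\infty$. Put

$$m_-=C_2k\ell^3,\qquad m_+=\frac T{14\ell}.$$

Steps 1–5 treat the case $m_+\ge2m_-$. Step 6 treats the other case.

*Step 1: the weights.* Fix an even $m\in[m_-,m_+]$, and set

$$S=\Big\lfloor\frac T{m+2k}\Big\rfloor,\qquad \eta=\min\Big\{\frac{c_1mN}L,\ \frac{R\sqrt m}{\bar\sigma S^{3/2}}\Big\},$$

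$$A_0=\eta/T^2,\qquad a_s=\min\big\{A_{s-1},\sqrt{\eta A_{s-1}}\big\}.$$

Then $S\ge6\ell$, $mS\ge T/4$ and $A_0U\le12R^2$. Also $A_s\le2A_{s-1}$ and $a_{s+1}\le2a_s$. Since $a^2\le2\eta B$ and $N\le m$, Lemma 3 applies in every epoch.

The sequence $A_s$ doubles until it reaches $\eta$, which takes at most $3\ell\le S/2$ epochs. Afterwards, $\sqrt{A_s}$ grows by at least $\sqrt\eta/3$ per epoch. It never grows by more than $\sqrt\eta/2$. Moreover, $\tau_s\le2a_s/A_{s-1}\le4\ln(A_s/A_{s-1})$. Hence

$$\frac{\eta S^2}{36}\le A_S\le\eta S^2,\qquad \sum_s\frac{a_s^2\bar\sigma^2}m\le R^2,\qquad \sum_s\tau_s\le16\ell.\tag{14}$$

*Step 2: the potential.* An index $s$ marks quantities of epoch $s$. Define

$$\Phi_s=A_s\mathbb E\Delta(y_s)+\tfrac12\mathbb E\|z_s-w^*\|^2,$$

$$H_s=\mathbb E\Big[\frac{A_{s-1}}2D(y_{s-1},y_s)+\sum_t\pi_t\Big(\frac{A_{s-1}}2D(y_{s-1},x_t^s)+a_sD(w^*,x_t^s)\Big)\Big],$$

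and $H_0=0$. Linearizing $f$ at the average $y_s$ gives

$$A_s\Delta(y_s)\le\frac{A_{s-1}}2\big[\Delta(y_{s-1})-D(y_{s-1},y_s)\big]+B_s\Delta(\hat y_m^s).$$

Together with Lemma 3 for $r=m$, this shows that $\Phi_s+H_s\le\Phi_{s-1}+\mathcal R_s$. Since $\Phi_0\le13R^2$,

$$\max_s\Phi_s\le W,\qquad \sum_sH_s\le W,\qquad W:=13R^2+\sum_s\mathcal R_s<\infty.\tag{15}$$

The constants $C$ in Steps 3 and 4 do not depend on $c_1$ or $C_2$.

*Step 3: the residual noise.* For $s\ge2$, compare $J(x_t^s)$ with $J(p_{s-1})$ through $J(y_{s-1})$ and $J(y_{s-2})$. By (4),

$$\|J(x_t^s)-J(p_{s-1})\|_F^2\le\frac{12L}N\big[D(y_{s-1},x_t^s)+D(y_{s-2},y_{s-1})+D(y_{s-2},p_{s-1})\big]+\frac{18M^2}N.$$

For $s=1$, only the first divergence is needed, because $p_0=y_0$.

Each $r>m/2$ is selected as the probe index with probability $2/m\le2\pi_r$. Hence the bracket, averaged with the weights $\pi_t$ and multiplied by $A_{s-1}$, has expectation at most $2H_s+12H_{s-1}$.

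Combine this with (5), (11) and $a_s^2L/(mN)\le c_1A_{s-1}$. We obtain

$$\mathcal R_s-P_s\le Cc_1(H_s+H_{s-1})+\frac{CA_S(U+\Gamma)}{T^3}+\frac{Ca_s^2\bar\sigma^2}m.$$

By (14) and (15),

$$\sum_s(\mathcal R_s-P_s)\le Cc_1W+\frac{CA_S(U+\Gamma)}{T^2}+CR^2.\tag{16}$$

*Step 4: the cost of the regularizer.* For $r>m/2$, we have $\Pi_r\ge1/4$. Lemma 3 therefore gives

$$B_s\mathbb E\Delta(\hat y_r^s)\le4(\Phi_{s-1}+\mathcal R_s).$$

Also $\|x_r^s-\hat y_r^s\|\le8\tau_sR/m$. By (6),

$$\begin{aligned}B_s\mathbb E\Delta(p_s)&\le8(\Phi_{s-1}+\mathcal R_s)+\frac{64La_s^2R^2}{B_sm^2}+\frac{16Ma_sR}m\\&\le8\Phi_{s-1}+9\mathcal R_s+24R^2\le CW.\end{aligned}$$

The second line uses the hypothesis of Lemma 3 and $16Ma_sR/m\le16R^2+4M^2a_s^2/m^2\le16R^2+\mathcal R_s$.

The choice of the probe index also gives $a_s\mathbb ED(w^*,p_s)\le2H_s$. Using $a_{s+1}\le2a_s$, (14) and (15), we find

$$\sum_sa_s\mathbb E\big[\Delta(p_{s-1})+D(w^*,p_{s-1})\big]\le A_0U+C\sum_s(\tau_sW+H_s)\le C\ell W.$$

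Since $V\le C(U+\nu)$ and $\sum_sa_s\le A_S$, definition (12) now gives

$$\sum_sP_s\le C\theta\ell W+C\theta A_S\big(\nu+U/T^2\big).\tag{17}$$

*Step 5: closing the estimate.* We have $T^{-2}\le\theta\le1$ and $\theta\ell\le C_2^{-1/2}$. Adding (16) and (17) yields

$$W\le C\big(c_1+C_2^{-1/2}\big)W+CR^2+CA_S\big(\theta\nu+U/T^2\big).$$

Choose $c_1$ and $C_2$ so that the coefficient of $W$ on the right is at most $1/2$ and $32\rho c_1\le1$. Since $\mathbb E\Delta(y_S)\le W/A_S$, the lower bound on $A_S$ in (14) gives

$$\mathbb E\Delta(y_S)\le C\left[\frac mNX_0+\frac{\bar\sigma R}{\sqrt T}+\nu\sqrt{\frac{k\ell}m}\right],\qquad X_0=\frac{LR^2}{T^2}.\tag{18}$$

Let $m$ be an even integer in $[m_-,m_+]$ that minimizes this bound. The two terms that depend on $m$ balance at $(\nu N/X_0)^{2/3}(k\ell)^{1/3}$. Clip this value to $[m_-,m_+]$. The result is within a factor two of an admissible even integer, so the two terms sum to at most

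$$C\left[\frac{m_-}NX_0+\Big(\frac{k\ell X_0\nu^2}N\Big)^{1/3}+\nu\sqrt{\frac{k\ell}{m_+}}\right].$$

As $k\le CN\ell$ and $k\ell\le m_+$, this proves (8).

*Step 6: short horizons.* If $m_+<2m_-$, then $T\le CN\ell^5$. In this case, run one epoch without probing, with $A_0=0$, $m=T$ and

$$a=\min\Big\{\frac{c_1T\min\{T,N\}}L,\ \frac{R\sqrt T}{\hat\sigma}\Big\},\qquad \hat\sigma^2=\bar\sigma^2+\frac{L\Gamma}N.$$

By (4), and by (5) at $w^*$,

$$\mathbb E\|e_t\|^2\le\frac{8\rho L}N\mathbb ED(w^*,x_t)+C\hat\sigma^2.$$

Apply Lemma 3 with $r=T$ and $B=a$. Since $32\rho c_1\le1$, the divergence terms on the left absorb those in $\mathcal R$. This leaves $a\,\mathbb E\Delta(y_1)\le R^2/2+Ca^2\hat\sigma^2/T\le CR^2$, and so

$$\mathbb E\Delta(y_1)\le C\left[\frac{LR^2}{T^2}+\frac{LR^2}{NT}+\sqrt{\frac{LR^2\Gamma}{NT}}+\frac{\bar\sigma R}{\sqrt T}\right].\tag{19}$$

The derivation of (19) is valid for every $T$. In the present case, $LR^2/(NT)\le CX$. Since $\sqrt{X\nu}\le X+(X\nu^2)^{1/3}$, inequality (19) implies (8). □

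### A.4. Proof of Proposition 1

The claim is trivial if $\sigma=0$, so let $\sigma>0$. Give every client the loss $\frac\kappa2\|w-w^*\|^2$, where $w^*-w_0$ is uniform on $\{\pm R/\sqrt d\}^d$ and

$$\kappa=\min\Big\{L,\ \frac\sigma{2R}\sqrt{\frac d{(1+\rho)T}}\Big\}.$$

Reveal the gains to the server. A query at $w$ then returns $\bar h\kappa(w-w^*)+\xi$, where $\bar h=1+N^{-1}\sum_n\varepsilon_n$ is known and $\mathbb E\bar h^2\le1+\rho$.

Consider two choices of $w^*$ that differ in one coordinate. By the chain rule, the Kullback–Leibler divergence between their transcripts is at most

$$\frac{2T(1+\rho)\kappa^2R^2}{d\sigma^2}\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Hence each coordinate of the output, measured from $w_0$, fails to have the correct sign with probability at least $1/4$. Each failure contributes at least $\kappa R^2/(2d)$ to the gap. The expected gap is thus at least $\kappa R^2/8$ on average over $w^*$, and therefore for some $w^*$. □
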